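# (Already) Private Algorithms for Online Learning in the Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta make a bandit algorithm private by adding noise to its running sum of one-point gradient estimates. We ask how private the algorithm was *before* the noise was added, when every point it plays is published.

With Gaussian exploration, the answer depends on the sign of the feedback. If the feedback is presented as a positive reward, the algorithm is differentially private, with a guarantee that does not degrade over time. If the same feedback is presented as a positive loss, a short stretch of plays exposes a participant. We locate the threshold exactly and determine the privacy loss above it up to a constant factor.

The positive result extends to interior-point bandit algorithms and to Exp3. For four classes of convex costs we obtain $(\epsilon,\delta)$-private algorithms that add no noise and whose regret has no $\epsilon$ in its leading term. For linear costs, and for smooth strongly convex costs, that term is $\tilde O(\sqrt T)$.

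## 1 Introduction

This paper studies what the actions of a standard, nonprivate bandit algorithm reveal about the people it interacts with.

Smith and Thakurta [ST13] first describe a nonprivate bandit algorithm, and then pass its gradient sums through a noisy tree. They close by asking whether the randomness of exploration could help in designing private algorithms. We show that almost no design is needed. What matters is where one puts the zero of the cost scale.

**Bandit (Convex) Learning:** Let $\mathcal C\subseteq\mathbb R^p$ be compact and convex, with $r\mathbb B\subseteq\mathcal C\subseteq R\mathbb B$ for the Euclidean unit ball $\mathbb B$. In round $t$ the learner plays $w_t\in\mathcal C$ and sees only $f_t(w_t)$, where $f_t:\mathcal C\to[0,1]$ is the cost function of person $t$. We bound the expectation of
$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal C}\sum_{t=1}^T f_t(w)$$
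for costs fixed in advance.

The learner may subtract a constant *baseline* $b$ from what it sees. We call $G_t=b-f_t(w_t)$ the *gain*. If $b>1$, all gains are positive, and the learner is maximizing rewards. If $b=0$, it is minimizing losses. The baseline changes neither the learning problem nor the mean of the one-point gradient estimate.

**Differential Privacy, and Why Exploration Seems Not to Help:** Two streams are *neighbors* if they differ in one round. The observer sees all the plays, but not the learner's internal state.

**Definition 1** ([DMNS06, DNPR10]). *A learner is $(\epsilon,\delta)$-differentially private if the laws $P,P'$ of $(w_1,\dots,w_T)$ on any two neighbors satisfy $P(\mathcal O)\le e^\epsilon P'(\mathcal O)+\delta$ for all events $\mathcal O$.*

Our privacy proofs do not use convexity of the costs. They also allow each cost to depend on earlier plays. Throughout, $0<\epsilon\le1$, $0<\delta<1$, and
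$$\Lambda=\log(4/\delta),\qquad \rho_0=\epsilon^2/(12\Lambda^2).$$

A one-point learner plays a random point $y_t$ near a hidden center $x_t$. With the coins fixed, changing one cost can displace the center for the rest of the run. It seems that an observer could average many later plays and detect this.

But a likelihood ratio fixes the *outputs*, not the coins. Away from the boundary, the update can be written as
$$x_{t+1}=x_t+\kappa\,G_t\,(y_t-x_t) \tag{1}$$
for a small $\kappa>0$. Given the same plays, the gap between two candidate centers is multiplied by $1-\kappa G_t$ in each round. Positive gains erase the gap, and negative gains amplify it.

**Previous Approaches:** Private algorithms for adversarial bandits usually add noise, either to gradient sums [ST13] or to observed costs [AS17, ZCH+20, ART25]. In the bounds we know of, the leading term is multiplied by a power of $1/\epsilon$.

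Several papers examine internal randomness. For Exp3 [TD17] and Thompson sampling [OAC24], the privacy guarantees obtained weaken as $T$ grows. Zeroth-order gradient descent does not in general produce private iterates [GRS25]. Recent work treats two-point estimators in distributed optimization [WT26], stochastic contextual bandits with a regression oracle [ALR+26], and joint privacy, where a person's own arm is hidden [JDP26]. We know of no earlier result in which exploration alone gives an adversarial bandit algorithm both a fixed privacy guarantee and its nonprivate rate in $T$.

Fixing the public messages and letting hidden states contract is an idea from private consensus [HMD12]. It is related to amplification by iteration [FMTT18], where intermediate outputs are withheld. Both settings inject noise. Chung et al. [CTML21] showed that the choice of baseline changes the *optimization* behavior of policy gradient methods, beyond its effect on variance.

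**Our Results:** We first take the nonprivate algorithm of [ST13, Section 3.1], with Gaussian directions in place of spherical ones.

- For $b>1$, its Rényi privacy parameter is $2p\kappa/(b-1)$, for every horizon (Theorem 2). This is tight up to a factor of 8.
- For $b<1$, there are neighbors that an observer can tell apart almost perfectly after $O(\kappa^{-1}\log(1/\kappa))$ rounds (Theorem 4).

For example, fix $p$ and use the usual tuning for convex costs. With $b=2$ the algorithm is private with $\epsilon=\tilde O(T^{-1/8})$. With $b=0$ it can expose the first person within $\tilde O(T^{1/4})$ rounds. Its regret bound is $\tilde O(T^{3/4})$ in both cases.

Section 3 proves privacy for two algorithms with $\sqrt T$ regret. Table 1 collects the bounds.

| Costs | Earlier private bound | This paper (no added noise) |
|---|---|---|
| Lipschitz, convex | $pT^{3/4}/\epsilon$ [ST13] | $\sqrt p\,T^{3/4}+p^{3/5}T^{7/10}/\epsilon^{2/5}$ |
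| Lipschitz, strongly convex | $pT^{2/3}/\epsilon$ [ST13] | $p^{2/3}T^{2/3}+p^{6/7}T^{4/7}/\epsilon^{4/7}$ |
| Linear | $\mathrm{poly}(p)\sqrt T/\epsilon$ [AS17] | $p\sqrt{\nu T}+(\nu p^2)^{3/4}T^{1/4}/\epsilon$ |
| Smooth, strongly convex | $\mathrm{poly}(p)\sqrt T/\epsilon$ [ZCH+20] | $p\sqrt{\nu T}+(\nu p^2)^{3/4}T^{1/4}/\epsilon$ |
| $p$ arms | $\sqrt{pT/\epsilon}$ [ART25] | $\sqrt{pT}/\epsilon^{2/3}$ |

*Table 1: Expected regret, up to $\tilde O(\cdot)$. Here $\nu$ is the parameter of a self-concordant barrier for $\mathcal C$. In regret bounds, $O(\cdot)$ hides $r$, $R$ and the Lipschitz, smoothness and strong convexity constants. The notation $\tilde O(\cdot)$ also hides logarithms of $T$, $p$ and $1/\delta$.*

Our guarantees need $\delta>0$, while several earlier ones are pure or local. The first two rows match the nonprivate *one-point* rates, which more elaborate algorithms improve in $T$. The last row is weaker in $\epsilon$ than [ART25]; its interest is that the algorithm is Exp3 itself.

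Complete proofs are in the appendices.

## 2 Privacy Without Noise: Convex Costs

### 2.1 Follow the Approximate Leader with Gaussian Exploration

---

**Algorithm 1** Follow the Approximate Leader (bandit version, no added noise)

**Input:** baseline $b$; weights $\lambda_t=\lambda_1+h(t-1)$ with $\lambda_1>0$ and $h\ge0$; radii $\beta_t>0$; shrinking factors $\xi_t\ge0$.

Set $\theta_1=0$. For $t=1,\dots,T$:

1. Let $x_t=\Pi_{\mathcal C}(\theta_t/\lambda_t)$, where $\Pi_{\mathcal C}$ is Euclidean projection.
2. Draw $u_t\sim N(0,I)$ and let $y_t=x_t+\beta_tu_t$. **Play** $w_t=\Pi_{\mathcal C}(y_t/(1+\xi_t))$.
3. Let $g_t=(f_t(w_t)-b)\,u_t/\beta_t$ and $\theta_{t+1}=\theta_t+hx_t-g_t$.

---

The center $x_t$ minimizes over $\mathcal C$ the function
$$J_t(x)=\tfrac{\lambda_1}2\|x\|^2+\sum_{\tau<t}\Big(\langle g_\tau,x\rangle+\tfrac h2\|x-x_\tau\|^2\Big).$$
This is update (8) of [ST13], with a baseline and an initial regularizer. We shrink the played point instead of the feasible set, so that the radius can vary with time. We write
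$$\kappa_t=1/(\beta_t^2\lambda_t).$$

Gaussian directions are a standard alternative [Wil92, NS17] to the spherical directions of [FKM05]. Some such change is necessary. For $p\ge2$, uniform distributions on spheres with different centers are mutually singular, so a single play would distinguish the centers.

#### 2.1.1 Privacy and Utility Guarantees for Algorithm 1

Let $D_\alpha$ denote the Rényi divergence of order $\alpha>1$ (see [Mir17]).

**Theorem 2** (Privacy guarantee). *Let $b>1$, and consider neighbors that differ in round $s$. Suppose $\kappa_tb\le1$ and $2h\beta_t^2\le b-1$ for all $t>s$. Put*
$$\rho_s=\frac{2p\kappa_s}{b-1}.$$
*Then, for every horizon, $D_\alpha(P\|P')\le\alpha\rho_s$ whenever $\alpha(\alpha-1)\rho_s\le p/2$. If the hypotheses hold with $\rho_s\le\rho_0$ for every $s$, then Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof Sketch.* Feed both runs the same points $y_t$. Round $t$ leaks an amount proportional to $\|x_t-x_t'\|^2/\beta_t^2$. When gains are positive, $\|\theta_t-\theta'_t\|^2$ falls by a multiple of this same amount, even if the projection is active. So the initial discrepancy pays for all future leakage. See Appendix A.1. ∎

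The usual regret bound contains the variance term $\sum_t p\kappa_tb^2$. For $b=2$, the privacy parameter of person $s$ is thus proportional to that person's share of this term. Tuning for low regret makes it small automatically. With the schedule of [ST13], where $\beta_t$ is constant and $\lambda_t$ grows linearly, $\rho_s$ decays like $1/s$.

**Theorem 3** (Regret guarantee). *Algorithm 1 can be tuned to be $(\epsilon,\delta)$-differentially private with the following expected regret.*

1. *(Lipschitz convex costs)* $\ \tilde O\big(\sqrt p\,T^{3/4}+p^{3/5}T^{7/10}\epsilon^{-2/5}\big)$.
2. *(Lipschitz strongly convex costs)* $\ \tilde O\big(p^{2/3}T^{2/3}+p^{6/7}T^{4/7}\epsilon^{-4/7}\big)$.

The tuning is given in Appendix B. For fixed $p,\epsilon,\delta$ and large $T$, it uses $b=2$.

### 2.2 The Threshold Is Sharp

Consider first the unconstrained algorithm, with $h=\xi_t=0$ and $\kappa_t=\kappa$. Let $f_1\equiv0$ and $f_1'\equiv1$, and let all later costs equal $1$. By (1) and the chain rule,
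$$\mathrm{KL}(P\|P')=\frac{p\kappa^2}{2}\sum_{j=0}^{T-2}\big(1-\kappa(b-1)\big)^{2j}.$$
For $b>1$ and $\kappa b\le1$, this converges to at least $\rho_1/8$. Since $D_\alpha\ge\mathrm{KL}$, the parameter in Theorem 2 cannot be lowered by more than a factor of 8. The divergence grows linearly in $T$ when $b=1$, and exponentially when $b<1$.

The failure persists under constraints, and it occurs on *every* stream whose costs stay above the baseline.

**Theorem 4** (No privacy on losses). *Fix $b<1$ and $c>0$. There is $c_0>0$, depending only on $b$ and $c$, with the following property. Run Algorithm 1 with*
$$\kappa_t=\kappa\le c_0,\qquad h\le\lambda_1,\qquad \beta_1\big(\sqrt p+\log(1/\kappa)\big)\le c_0r.$$
*Take any two streams with $|f_1-f_1'|\ge1/2$ and $f_t=f_t'\ge b+c$ for $t\ge2$, pointwise. Then a test on the first $O(\kappa^{-1}\log(1/\kappa))$ plays identifies the stream with error probability $O(\kappa\log(1/\kappa))$.*

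## 3 Privacy Without Noise: Algorithms with $\sqrt T$ Regret

In the next two algorithms, the shape of the exploration distribution also depends on the data. Positive gains still erase discrepancies, provided these are measured in a metric that moves with the algorithm.

### 3.1 Interior-Point Exploration

Let $\Psi$ be a $\nu$-self-concordant barrier for $\mathcal C$. Put $\Phi_t(x)=\Psi(x)+\frac{m_t}2\|x\|^2$, where $m_t=m_1+h(t-1)$ and $m_1,h\ge0$. Let
$$U=2\sqrt p+6\sqrt{\log(4T/\delta)},\qquad \beta=1/(20U).$$
The following is the method of [AHR08, HL14], with truncated Gaussian directions.

---

**Algorithm 2** Interior-point bandit learning (no added noise)

Let $x_1$ minimize $\Psi$. For $t=1,\dots,T$:

1. Let $A_t=\nabla^2\Phi_t(x_t)$. Draw $u_t\sim N(0,I)$ conditioned on $\|u_t\|\le U$.
2. **Play** $w_t=x_t+\beta A_t^{-1/2}u_t$.
3. Let $g_t=(f_t(w_t)-b)A_t^{1/2}u_t/\beta$. Define $x_{t+1}$ by $\nabla\Phi_t(x_{t+1})=\nabla\Phi_t(x_t)-\kappa\beta^2g_t$.

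---

**Theorem 5** (Privacy guarantee). *Suppose $b\ge2$, $\kappa b\le1$, $2h\le\kappa(b-1)m_1$ and $40U^2\kappa/(b-1)\le\rho_0$. Then Algorithm 2 is $(\epsilon,\delta)$-differentially private.*

**Theorem 6** (Regret guarantee). *For linear costs, and for smooth strongly convex costs, Algorithm 2 can be tuned to satisfy Theorem 5 with expected regret*
$$\tilde O\big(p\sqrt{\nu T}+(\nu p^2)^{3/4}T^{1/4}/\epsilon\big).$$

In both classes, regret of order $\sqrt T$ is necessary even without privacy [DHK07, Sha13]. The proofs are in Appendix C.

### 3.2 Multi-arm Bandits

With $p\ge2$ arms, the exploration distribution needs no change. Exp3 [ACFS02] starts from $\theta_1=0$ and draws its arm $i_t$ from
$$\pi_t=(1-\gamma)q_t+\gamma/p,\qquad q_t(i)\propto e^{\theta_t(i)}.$$
It then adds $\eta G_t/\pi_t(i_t)$ to coordinate $i_t$ of $\theta_t$, where $G_t=b-f_t(i_t)$.

**Theorem 7** (Privacy and regret of Exp3). *There is an absolute constant $c_1$ such that the following holds. Let*
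$$b\ge c_1\max\{\log p,\ (\Lambda/\epsilon)^{2/3}\},\qquad \eta=\frac1b\sqrt{\frac{\log p}{pT}},\qquad \gamma=\eta pb^2,$$
*and assume $\gamma\le1/2$. Then Exp3 is $(\epsilon,\delta)$-differentially private, and its expected regret is at most $4b\sqrt{pT\log p}$.*

The proof is in Appendix D.

## 4 Open Questions

First, is there an exploration distribution for which a one-point method is *purely* private, with no $\epsilon$ in the leading term of its regret?

Second, the algorithms that reach $\sqrt T$ regret for general convex costs use restarts and changing learning rates. Are they also private on rewards?

Finally, we do not know whether the power $\epsilon^{-2/3}$ in Theorem 7 is the best that any tuning of Exp3 can achieve.

## References

- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- [AHR08] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark. *COLT*, 2008.
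- [ALR+26] I. Attias, O. Levy, A. Ryabchenko, Y. Mansour, U. Stemmer. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888.
- [ART25] H. Asi, V. Raman, K. Talwar. Faster rates for private adversarial bandits. *ICML*, 2025.
- [AS17] N. Agarwal, K. Singh. The price of differential privacy for online learning. *ICML*, 2017.
- [CTML21] W. Chung, V. Thomas, M. Machado, N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.
- [DHK07] V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
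- [FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- [FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- [GRS25] D. Gupta, M. Razaviyayn, V. Sharan. On the inherent privacy of zeroth-order projected gradient descent. *AISTATS*, 2025.
- [HL14] E. Hazan, K. Levy. Bandit convex optimization: Towards tight bounds. *NIPS*, 2014.
- [HMD12] Z. Huang, S. Mitra, G. Dullerud. Differentially private iterative synchronous consensus. *WPES*, 2012.
- [JDP26] The price of joint differential privacy in bandits. arXiv:2612.44592.
- [Mir17] I. Mironov. Rényi differential privacy. *CSF*, 2017.
- [NN94] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- [NS17] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
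- [OAC24] T. Ou, M. Avella Medina, R. Cummings. Thompson sampling itself is differentially private. *AISTATS*, 2024.
- [Sha13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- [ST13] A. Smith, A. Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. *NIPS*, 2013.
- [TD17] A. Tossou, C. Dimitrakakis. Achieving privacy in the adversarial multi-armed bandit. *AAAI*, 2017.
- [Wil92] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- [WT26] J. Wang, Y. Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators. arXiv:2611.01373.
- [ZCH+20] K. Zheng, T. Cai, W. Huang, Z. Li, L. Wang. Locally differentially private (contextual) bandits learning. *NeurIPS*, 2020.

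## A Privacy of Algorithm 1

We repeatedly use the Gaussian tail bound $\Pr[\|u\|>\sqrt p+a]\le e^{-a^2/2}$ for $u\sim N(0,I)$.

To prove privacy, it suffices to show that the likelihood ratio $dP/dP'$ exceeds $e^\epsilon$ with $P$-probability at most $\delta$. Put $\alpha_0=1+2\Lambda/\epsilon\le3\Lambda/\epsilon$. Then $\alpha_0\rho_0\le\epsilon/2$ and $\alpha_0(\alpha_0-1)\rho_0\le1/2$. For any random variable $Z\ge0$, Markov's inequality gives
$$\mathbb E Z^{\alpha_0-1}\le2e^{\alpha_0(\alpha_0-1)\rho_0}\quad\Longrightarrow\quad\Pr[Z>e^\epsilon]\le2e^{-\Lambda}=\delta/2. \tag{2}$$

### A.1 Proof of Theorem 2

The plays are a fixed function of $y_1,\dots,y_T$, so it suffices to treat that sequence. Fix any value of it. This determines the states of both runs, and we mark the second run by primes. Put
$$E_t=\theta_t-\theta_t',\qquad \Delta_t=x_t-x_t'.$$

The runs agree through the choice of $y_s$, and their gains agree in every round except $s$. Step 3 of the algorithm reads
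$$\theta_{t+1}=\theta_t+hx_t+G_t\,(y_t-x_t)/\beta_t^2.$$
Since $|G_s-G_s'|\le1$, we have
$$\|E_{s+1}\|^2\le\|u_s\|^2/\beta_s^2=\kappa_s\lambda_s\|u_s\|^2.$$
For $t>s$, the terms containing $y_t$ cancel. By the hypotheses,
$$E_{t+1}=E_t-a_t\Delta_t,\qquad a_t=\frac{G_t}{\beta_t^2}-h\in\Big[\frac{b-1}{2\beta_t^2},\ \lambda_t\Big].$$

Projection onto a convex set satisfies $\langle v-v',\Pi v-\Pi v'\rangle\ge\|\Pi v-\Pi v'\|^2$. Hence $\langle E_t,\Delta_t\rangle\ge\lambda_t\|\Delta_t\|^2$, and
$$\|E_{t+1}\|^2\le\|E_t\|^2-a_t(2\lambda_t-a_t)\|\Delta_t\|^2\le\|E_t\|^2-\frac{\lambda_s(b-1)}2\cdot\frac{\|\Delta_t\|^2}{\beta_t^2}.$$
Summing gives, for *every* sequence $y_1,\dots,y_T$,
$$\sum_{t>s}\frac{\|\Delta_t\|^2}{\beta_t^2}\le\frac{2\kappa_s\|u_s\|^2}{b-1}=\frac{\rho_s\|u_s\|^2}p. \tag{3}$$

Let $Z_t$ be the likelihood ratio of $(y_1,\dots,y_t)$, so that $Z_s=1$. Given the past, the two laws of $y_t$ are $N(x_t,\beta_t^2I)$ and $N(x_t',\beta_t^2I)$. Therefore
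$$Z_t^{\alpha-1}\exp\Big(-\frac{\alpha(\alpha-1)}2\sum_{s<\tau\le t}\frac{\|\Delta_\tau\|^2}{\beta_\tau^2}\Big)$$
is a martingale under the first run, equal to $1$ at time $s$. Condition on the first $s$ rounds, apply (3), and then average over $u_s$:
$$\mathbb EZ_T^{\alpha-1}\le\mathbb E\exp\Big(\frac{\alpha(\alpha-1)\rho_s\|u_s\|^2}{2p}\Big)=\Big(1-\frac{\alpha(\alpha-1)\rho_s}p\Big)^{-p/2}\le e^{\alpha(\alpha-1)\rho_s}.$$
The last step uses $-\log(1-x)\le2x$ on $[0,1/2]$. This is the Rényi bound. The final claim follows from (2). ∎

### A.2 Proof of Theorem 4

Constants in this proof depend only on $b$ and $c$. Put $k_t=\kappa\lambda_t/\lambda_{t+1}\in[\kappa/2,\kappa]$, and note that $\beta_t\le\beta_1$. Choose $n=O(\kappa^{-1}\log(1/\kappa))$ with $(1+c\kappa/2)^{n-2}\ge4/\kappa^3$.

**The test.** It sets $\tilde y_t=(1+\xi_t)w_t$ and $z_1=0$, and computes
$$z_{t+1}=z_t+k_t\,(b-f_t(w_t))\,(\tilde y_t-z_t).$$
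It computes $z_t'$ in the same way from the other stream. It names the stream whose point, $z_n$ or $z_n'$, is closer to $\tilde y_n$. By symmetry, assume that the unprimed stream is the true one.

**No projection is active.** Let $M_t=\sum_{\tau<t}k_\tau\beta_\tau G_\tau u_\tau$. Let $\mathcal E$ be the event that $\|M_t\|\le r/2$ and $\beta_t\|u_t\|\le r/2$ for all $t\le n$. On $\mathcal E$, induction on $t$ shows that neither projection in Algorithm 1 moves its argument. It follows that $z_t=x_t=M_t$ and $\tilde y_t=y_t$.

Given the past, $G_\tau u_\tau$ has a mean of norm $O(1)$ and second moment $O(p)$. So the predictable part of $M_t$ has norm $O(n\kappa\beta_1)$, which is at most $r/4$ for small $c_0$. By Doob's inequality, the martingale part exceeds $r/4$ in norm at some $t\le n$ with probability
$$O(n\kappa^2\beta_1^2p/r^2)=O(\kappa\log(1/\kappa)).$$
Finally, $\beta_t\|u_t\|>r/2$ requires $\|u_t\|>\sqrt p+\log(1/\kappa)$. This happens for some $t\le n$ with probability $O(\kappa)$. Thus $\Pr[\mathcal E^c]=O(\kappa\log(1/\kappa))$.

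**The candidates separate.** On $\mathcal E$ we have $\|z_2-z_2'\|\ge\kappa\beta_1\|u_1\|/4$. For $t\ge2$,
$$z_{t+1}-z_{t+1}'=\big(1+k_t(f_t(w_t)-b)\big)(z_t-z_t'),$$
and the factor is at least $1+c\kappa/2$. Also $\Pr[\|u_1\|<\kappa]\le\kappa$. On $\mathcal E\cap\{\|u_1\|\ge\kappa\}$ we therefore have $\|z_n-z_n'\|\ge\beta_1/\kappa$.

An error then requires $u_n$ to have a component of at least $1/(2\kappa)$ along $z_n'-z_n$. That direction is determined before $u_n$ is drawn, so this has probability at most $4\kappa^2$. ∎

## B Regret Guarantee for Algorithm 1

The next lemma adapts the standard one-point analysis [FKM05, ST13] to Gaussian directions. The constant $U$ is as in Section 3.1.

**Lemma 8.** *Let the costs be $L$-Lipschitz and $H$-strongly convex, with $H\ge0$. Suppose $b\ge1$, $h=H/4$, $\kappa_t=\kappa$, $p\kappa b^2\le1$ and $\xi_t=\beta_tU/r\le1$. Then*
$$\mathbb E\,\mathrm{Regret}(T)=O\Big(1+\lambda_1+p\kappa b^2T+U\sum_t\beta_t\Big).$$
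*For $0\le b<1$ the same holds with $b^2$ replaced by $1$.*

*Proof.* Let $z$ be the best fixed point. The function $J_t+\frac h2\|\cdot-x_t\|^2$ is $\lambda_{t+1}$-strongly convex and is minimized over $\mathcal C$ at $x_t$. So
$$\min_{\mathcal C} J_{t+1}\ge\min_{\mathcal C} J_t+\langle g_t,x_t\rangle-\frac{\|g_t\|^2}{2\lambda_{t+1}}.$$
Sum over $t$ and compare with $J_{T+1}(z)$:
$$\sum_t\Big(\langle g_t,x_t-z\rangle-\tfrac H8\|x_t-z\|^2\Big)\le\frac{\lambda_1R^2}2+\sum_t\frac{\|g_t\|^2}{2\lambda_{t+1}}. \tag{4}$$
Each term of the last sum has expectation at most $p\kappa b^2/2$.

Now condition on the past. On $(1+\xi_t)\mathcal C$, the function $\phi(y)=f_t(y/(1+\xi_t))$ is $(H/4)$-strongly convex. For $a\le U$ and $x\in\mathcal C$, the ball $x+\beta_ta\mathbb B$ lies in that set. Every value of $\phi$ on this ball is within $2LR\xi_t$ of $f_t(x)$.

Let $\phi_a(x)$ be the average of $\phi$ over the ball. Stokes' formula [FKM05] gives
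$$\mathbb E\big[g_t\,\big|\,\|u_t\|=a\big]=\frac{a^2}p\nabla\phi_a(x_t),$$
and strong convexity gives
$$\langle\nabla\phi_a(x_t),x_t-z\rangle\ge f_t(x_t)-f_t(z)-4LR\xi_t+\tfrac H8\|x_t-z\|^2.$$

The event $\|u_t\|>U$ has probability at most $T^{-4}$. By Cauchy–Schwarz, it contributes at most $\sqrt3\,T^{-2}$ to $\mathbb E\|u_t\|^2/p=1$, and at most $\sqrt{\lambda_t}\,T^{-2}$ to $\mathbb E\|g_t\|$. Outside this event, $|f_t(w_t)-f_t(x_t)|\le2LR\xi_t$. Hence
$$\mathbb E[f_t(w_t)-f_t(z)]\le\mathbb E\Big[\langle g_t,x_t-z\rangle-\tfrac H8\|x_t-z\|^2\Big]+6LR\xi_t+O\Big(\frac{1+\sqrt{\lambda_t}}{T^2}\Big).$$
Sum over $t$ and apply (4). The baseline entered only through $|G_t|\le\max\{b,1\}$. ∎

**Choice of parameters.** We use one recipe for Theorems 3 and 6. Given $k\in\{1,2,3\}$ and $d\ge p^2$, put
$$\sigma=\min\Big\{1,\ \Big(\frac dT\Big)^{\frac1{k+1}}+\Big(\frac d{T\epsilon^{4/3}}\Big)^{\frac3{3k+1}}\Big\},$$
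$$b=\max\{2,(80\sigma/\rho_0)^{1/3}\},\qquad\kappa=\frac\sigma{U^2b^2},\qquad Q=\frac{U^2}\kappa.$$
These satisfy
$$\kappa b\le1,\qquad p\kappa b^2\le\sigma,\qquad\frac{2p\kappa}{b-1}\le\frac{40U^2\kappa}{b-1}\le\frac{80\sigma}{b^3}\le\rho_0. \tag{5}$$
Moreover $Q=U^4b^2/\sigma=\tilde O\big(p^2(\sigma^{-1}+\sigma^{-1/3}\epsilon^{-4/3})\big)$. So when $\sigma<1$,
$$(d/p^2)\,Q=\tilde O(\sigma^kT). \tag{6}$$
In each case we will show that the regret is $\tilde O(\sigma T)$. Since regret never exceeds $T$, this is trivial if $\sigma=1$. By (6) it is also trivial if $Q>T$. In the regret calculations we therefore assume $\sigma<1$ and $Q\le T$.

*Proof of Theorem 3.* Take $d=p^2$, $h=H/4$, $\beta_t=(\kappa\lambda_t)^{-1/2}$ and $\xi_t=\beta_tU/r$. Then $U\beta_t=\sqrt{Q/\lambda_t}$.

For $H=0$, take $k=3$ and $\lambda_1=Q^{1/3}T^{2/3}/r^2$. Lemma 8 applies and gives $O(\sigma T+Q^{1/3}T^{2/3})$.

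For $H>0$, take $k=2$ and $\lambda_1=Q(r^{-2}+H)$. Then $\xi_t\le1$ and $\lambda_t\ge Ht/4$, so Lemma 8 gives $O(\sigma T+\sqrt{QT})$.

By (6), both bounds are $\tilde O(\sigma T)$, which is the claim. In both cases $2h\beta_t^2\le1\le b-1$, so privacy follows from (5) and Theorem 2. ∎

## C Privacy and Regret Guarantees for Algorithm 2

For $\Phi=\Phi_t$, write $\|v\|_x^2=v^\top\nabla^2\Phi(x)v$, and let $\|\cdot\|_x^*$ be the dual norm. Let $B_\Phi(x,x')=\Phi(x)-\Phi(x')-\langle\nabla\Phi(x'),x-x'\rangle$. We use these standard facts about self-concordant functions [NN94].

- **(S1)** $|\nabla^3\Phi(x)[u,v,w]|\le2\|u\|_x\|v\|_x\|w\|_x$. Also, $\|v\|_x<1$ implies $x+v\in\mathcal C$.
- **(S2)** $\nabla\Phi$ is a diffeomorphism from the interior of $\mathcal C$ onto $\mathbb R^p$, and the conjugate of $\Phi$ is self-concordant. Consequently, if $a=\|\nabla\Phi(x')-\nabla\Phi(x)\|_x^*\le1/2$, then $\|\cdot\|_{x'}^*\le\|\cdot\|_x^*/(1-a)$ and $B_\Phi(x,x')\le a^2$.
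- **(S3)** For $w\in\mathcal C$, $\ \Psi\big((1-\frac1T)w+\frac1Tx_1\big)\le\Psi(x_1)+\nu\log T$.

The *length* of a curve $\Gamma$ is $\int\|\dot\Gamma\|_\Gamma$. By (S1), the local norm of a fixed vector changes by a factor of at most $e^\ell$ along a curve of length $\ell$. If $\ell\le1/2$, it follows that any two points $x,x'$ of the curve satisfy $\|x-x'\|_x\le2\ell$.

### C.1 Proof of Theorem 5

Define a map $M_{a,w}$ by
$$\nabla\Phi(M_{a,w}(x))=\nabla\Phi(x)+a\nabla^2\Phi(x)(w-x).$$
The update of Algorithm 2 is $x_{t+1}=M_{\kappa G_t,w_t}(x_t)$.

**Lemma 9.** *Let $0\le a\le1$ and $\|w-x\|_x\le1/6$, and put $x^+=M_{a,w}(x)$. The derivative of $M_{a,w}$ at $x$ sends each vector $v$ to a vector $v^+$ with $\|v^+\|_{x^+}\le(1-a/2)\|v\|_x$.*

*Proof.* Differentiating the definition gives
$$\nabla^2\Phi(x^+)v^+=(1-a)\nabla^2\Phi(x)v+a\nabla^3\Phi(x)[w-x,v,\cdot].$$
By (S1), the right side has dual norm at most $(1-2a/3)\|v\|_x$ at $x$. By (S2), passing to the dual norm at $x^+$ costs a factor of at most $1/(1-a/6)$. Finally, $1-2a/3\le(1-a/6)(1-a/2)$. ∎

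**The two centers stay close.** The hypotheses give $\kappa^2\le\kappa/b\le\rho_0/40$, so $\kappa\le\epsilon/(21\Lambda)$. Let the streams differ in round $s$. Fix a sequence of plays that is possible in the first run, and feed it to both runs. In the first run, $\|w_t-x_t\|_{x_t}\le\beta U=1/20$ for all $t$.

Put $\omega=\kappa(b-1)/4\le1/4$. We claim that for each $t>s$, the centers $x_t,x_t'$ are joined by a curve whose $\Phi_t$-length is at most
$$\ell_t=\frac\kappa{15}(1-\omega)^{t-s-1}\le\frac1{300}.$$
The condition on $h$ gives $\nabla^2\Phi_{t+1}\preceq(1+2\omega)\nabla^2\Phi_t$. So replacing $\Phi_t$ by $\Phi_{t+1}$ multiplies lengths by at most $1+\omega$.

For $t=s+1$, use the curve $a\mapsto M_{a,w_s}(x_s)$, with $a$ between $\kappa G_s$ and $\kappa G_s'$. By (S2), its speed for $\Phi_s$ is at most $1/19$. Its $\Phi_{s+1}$-length is thus at most $(1+\omega)\kappa/19\le\kappa/15$.

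For the inductive step, every point $x$ of the curve at time $t$ satisfies
$$\|w_t-x\|_x\le e^{\ell_t}\big(\|w_t-x_t\|_{x_t}+2\ell_t\big)\le1/6. \tag{7}$$
Both runs apply the same map $M_{a,w_t}$, with $4\omega\le a\le1$. By Lemma 9, the image of the curve has $\Phi_{t+1}$-length at most $(1+\omega)(1-2\omega)\ell_t\le\ell_{t+1}$. This proves the claim. Note that
$$\sum_{t>s}\ell_t^2\le\frac\kappa{50(b-1)}. \tag{8}$$

**The likelihood ratio.** Let $N_t$ and $N_t'$ be the *untruncated* Gaussian densities with means $x_t,x_t'$ and covariances $\beta^2A_t^{-1},\beta^2(A_t')^{-1}$. Change coordinates so that $N_t$ is standard and $N_t'$ has diagonal covariance. Then $N_t'$ has a mean $\mu$ with $\|\mu\|\le2\ell_t/\beta$, and variances $1+d_i$ with $|d_i|\le3\ell_t$.

For $\alpha=\alpha_0$ we have $\alpha|d_i|\le1/4$. The formula for the divergence between Gaussians gives
$$D_\alpha(N_t\|N_t')=\sum_i\Big(\frac{\alpha\mu_i^2}{2(1+\alpha d_i)}+\frac{\alpha\log(1+d_i)-\log(1+\alpha d_i)}{2(\alpha-1)}\Big)\le\alpha\|\mu\|^2+\frac\alpha2\sum_id_i^2\le\frac{5\alpha\ell_t^2}{\beta^2}.$$
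Here we used $p\beta^2\le1/400$ and
$$\alpha\log(1+d)-\log(1+\alpha d)=\int_0^d\frac{\alpha(\alpha-1)x}{(1+x)(1+\alpha x)}\,dx\le\alpha(\alpha-1)d^2.$$

Put $Z=\prod_{t>s}N_t(w_t)/N_t'(w_t)$. In the first run, the conditional density of $w_t$ is at most $N_t/(1-\delta/(4T))$. By (8),
$$\mathbb EZ^{\alpha-1}\le2\exp\Big(\alpha(\alpha-1)\frac{40U^2\kappa}{b-1}\Big).$$
So (2) gives $\Pr[Z>e^\epsilon]\le\delta/2$.

With probability at least $1-\delta/4$, we have $\|u_t\|\le U/2$ for all $t$. In that case the first inequality of (7) gives $\|w_t-x_t'\|_{x_t'}\le1/20$, so the plays are also possible in the second run. The truncation constants of the two runs are equal, so $Z$ is then the true likelihood ratio. That ratio therefore exceeds $e^\epsilon$ with probability at most $\delta$. ∎

### C.2 Proof of Theorem 6

Let the costs be $H$-strongly convex with $S$-Lipschitz gradients; for linear costs, $H=S=0$. Use the recipe of Appendix B with $k=1$ and $d=\nu p^2$. Put
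$$\eta=\kappa\beta^2=\frac1{400Q},\qquad h=\frac{\eta H}2,\qquad m_1=\frac{2h}{\kappa(b-1)}\ge h.$$
By (5), Theorem 5 applies.

Let $w^*$ be the best fixed point, and let $z=(1-\frac1T)w^*+\frac1Tx_1$. Using $z$ as the comparator changes the regret by at most $1$. The three-point identity reads
$$\eta\langle g_t,x_t-z\rangle=B_{\Phi_t}(z,x_t)-B_{\Phi_t}(z,x_{t+1})+B_{\Phi_t}(x_t,x_{t+1}).$$
By (S2), the last term is at most $(\kappa b\beta\|u_t\|)^2$. Also $B_{\Phi_{t+1}}(z,x)=B_{\Phi_t}(z,x)+\frac h2\|z-x\|^2$. Summing and using (S3),
$$\mathbb E\sum_t\Big(\langle g_t,x_t-z\rangle-\tfrac H4\|x_t-z\|^2\Big)\le\frac{\nu\log T+2m_1R^2}\eta+p\kappa b^2T=O(\nu Q\log T+\sigma T). \tag{9}$$

Let $\chi=\mathbb E\|u_t\|^2/p$, which lies in $[1/2,1]$. Condition on the past, and apply Stokes' formula at each radius as in Lemma 8. This gives
$$\mathbb Eg_t=\chi\,\mathbb E_v\nabla f_t(x_t+v)$$
for a symmetric random vector $v$ with $\|v\|_{x_t}\le1/20$. For linear costs, $\mathbb Eg_t=\chi\nabla f_t$ and $\mathbb Ew_t=x_t$, so (9) bounds the regret up to a factor of 2.

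If $H>0$, then $\|v\|^2\le1/m_t$. Write $x_t-z=(x_t+v-z)-v$. Strong convexity, smoothness and $\mathbb Ev=0$ give
$$\mathbb E_v\langle\nabla f_t(x_t+v),x_t-z\rangle\ge f_t(x_t)-f_t(z)+\tfrac H2\|x_t-z\|^2-\frac S{m_t}.$$
Similarly, $\mathbb Ef_t(w_t)\le f_t(x_t)+S/m_t$. Since $m_t\ge ht$, these extra terms sum to $O(Q\log T)$.

In both cases the regret is $O(\nu Q\log T+\sigma T)$. By (6) this is $\tilde O(\sigma T)$, which is the claim. ∎

## D Privacy and Regret Guarantees for Exp3

**Regret.** Every increment $\eta G_t/\pi_t(i_t)$ lies in $[0,1/b]$. Let $\hat G_t$ be the vector with entry $G_t/\pi_t(i_t)$ at $i_t$ and zeros elsewhere. The exponential weights inequality [ACFS02] gives, for each arm $i$,
$$\sum_t\big(\hat G_t(i)-\langle q_t,\hat G_t\rangle\big)\le\frac{\log p}\eta+\eta\sum_t\langle q_t,\hat G_t^2\rangle.$$
The estimates are unbiased, and $\mathbb E\langle q_t,\hat G_t^2\rangle\le2pb^2$. Uniform exploration costs at most $\gamma$ per round. The regret is therefore at most
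$$\frac{\log p}\eta+2\eta pb^2T+\gamma T=4b\sqrt{pT\log p}.$$

**Privacy.** Let the streams differ in round $s$, and fix any sequence of arms. Put $\ell_t=\log(\pi_t(i_t)/\pi_t'(i_t))$. This is zero for $t\le s$.

**Lemma 10.** *For every sequence of arms, $\sum_t\ell_t^2=O(b^{-3})$, with an absolute constant.*

*Proof.* Move the gain in round $s$ linearly from $G_s$ to $G_s'$ as a parameter runs over $[0,1]$. Let $\Delta_t$ be the derivative of $\theta_t$ in this parameter. Our potential is the variance of its entries under $\pi_t$:
$$V_t=\min_{c\in\mathbb R}\sum_j\pi_t(j)(\Delta_t(j)-c)^2.$$
The vector $\Delta_{s+1}$ is supported on $i_s$, where its size is at most $\eta/\pi_s(i_s)$. Since $\pi_{s+1}(i_s)\le2\pi_s(i_s)$, we get
$$V_{s+1}\le2\eta^2p/\gamma=2\eta/b^2.$$

Fix $t>s$ and drop the index $t$. Write $i=i_t$, and let a superscript $+$ denote the next round. Define
$$z=\frac{\eta G}{\pi(i)}\le\frac1b,\qquad k=\frac{(1-\gamma)q(i)}{\pi(i)}\in[0,1],$$
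$$c=\langle\pi,\Delta\rangle,\qquad d=\Delta(i)-\langle q,\Delta\rangle,\qquad m=\langle q,\Delta\rangle-c.$$
The derivative of $\log\pi(i)$ is $kd$. With $e_i$ the $i$-th basis vector, one update gives
$$\Delta^+=\Delta-zkd\,e_i,\qquad\pi^+=\pi+A(e_i-q),\qquad A=\frac{(1-\gamma)q(i)(e^z-1)}{1+q(i)(e^z-1)}.$$

We bound $V^+$ using the old center $c$, changing first $\pi$ and then $\Delta$. We have $\Delta(i)-c=d+m$ and $\sum_jq(j)(\Delta(j)-c)^2\ge m^2$. With $B=\pi^+(i)zk$, this gives
$$V^+\le V+A(d^2+2dm)-2B(d^2+dm)+Bzkd^2.$$
Both $A$ and $B$ equal $\eta Gk\,(1+O(z))$, so the cross terms cancel to first order. When $c_1$ is large enough,
$$V^+\le V-\eta Gk\big((1-O(z))d^2-O(z)|dm|\big)\le V-\tfrac12\eta Gk\,d^2+O(\eta Gz^2)\,m^2.$$

Let $\bar\Delta$ be the unweighted mean of the entries of $\Delta$. Then $m=\gamma(\langle q,\Delta\rangle-\bar\Delta)$. The law of total variance gives $V\ge\gamma(1-\gamma)(\langle q,\Delta\rangle-\bar\Delta)^2$, so $m^2\le2\gamma V$. Since $b/2\le G\le b$ and $k^2\le k$,
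$$V^+\le\big(1+O(\eta\gamma/b)\big)V-\frac{\eta b}4(kd)^2.$$

Now $\eta\gamma T=\log p\le b$, so the product of the growth factors is $O(1)$. Hence
$$\sum_{t>s}(k_td_t)^2=O\Big(\frac{V_{s+1}}{\eta b}\Big)=O(b^{-3})$$
at every value of the parameter. Up to sign, $\ell_t$ is the integral of $k_td_t$ over $[0,1]$. Cauchy–Schwarz finishes the proof. ∎

Put $\lambda=\Lambda/\epsilon\ge1$. For large enough $c_1$, Lemma 10 gives $\lambda^2\sum_t\ell_t^2\le1/16$.

In the first run, $X_t=\lambda(1-e^{-\ell_t})$ has conditional mean zero, so $\prod_t(1+X_t)$ has mean one. Also $|X_t|\le2\lambda|\ell_t|\le1/2$, and hence
$$\log(1+X_t)\ge X_t-X_t^2\ge\lambda\ell_t-5\lambda^2\ell_t^2.$$
It follows that $\mathbb E\exp(\lambda\sum_t\ell_t)\le e^{5/16}\le2$. The log-likelihood ratio $\sum_t\ell_t$ therefore exceeds $\epsilon$ with probability at most $2e^{-\Lambda}\le\delta$. This proves Theorem 7. ∎
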